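# Zero-sum repeated games: How the asymptotic value depends on the transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziliotto (2016) disproved Mertens' conjecture on the existence of the asymptotic value by means of a finely tuned game: if one transition probability is moved, the discounted value converges again. We determine how the conjecture can depend on such a probability. The sets of parameters at which a continuous one-parameter family of finite state-blind games has an asymptotic value are exactly the $F_{\sigma\delta}$ sets. The asymptotic value itself can be any $[0,1]$-valued function of Baire class one. A single game with two parameters realizes all these behaviors. We also construct a game whose values oscillate between 0 and 1 even if the transition probabilities are unknown and are changed at every stage by an adversary, provided that the positive ones stay bounded away from zero.

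## Notations

We write $\mathbb N^*$ for the set of positive integers and $\Delta(S)$ for the set of probabilities on a finite set $S$.

Let $\exp_0(x):=x$ and $\exp_{H+1}(x):=2^{\exp_H(x)}$. For $x\ge1$, $\log^*x$ is the least $H\in\mathbb N$ such that $\exp_H(1)\ge x$. Thus $\log^*(2^x)=\log^*x+1$. We set
$$\kappa(x):=\big\lfloor\sqrt{\log^*x}\big\rfloor\qquad\text{and}\qquad n_k:=\exp_{k^2+k}(1).$$

A set is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed sets. A function is of *Baire class one* if it is a pointwise limit of continuous functions.

## Introduction

In a zero-sum repeated game, a state evolves at random under the actions of two players, who may observe it imperfectly. At each stage, Player 2 pays Player 1. Let $v_n$ and $v_\lambda$ be the values of the $n$-stage game and of the $\lambda$-discounted game. Mertens (1987) conjectured that, with finitely many states, actions and signals, $(v_n)$ and $(v_\lambda)$ have a common limit, the *asymptotic value*.

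When the state is observed, this limit exists (Bewley and Kohlberg, 1976), and it is continuous in the transition probabilities as long as their support is fixed (Solan, 2003). When the state is hidden, Ziliotto (2016) showed that it may fail to exist, even if both players have the same information. Related examples are given by Vigeral (2013) and Sorin and Vigeral (2015). Renault and Ziliotto (2020) obtained an example that survives perturbations of the payoffs.

Ziliotto's example does not survive perturbations of the transitions. Each player suffers a loss of order $\sqrt\lambda$, and the oscillation is visible only because the two exponents coincide (see Section 1.4). This leads to the following question.

**Question.** *Fix the payoffs and the support of the transition function. For which transition probabilities does the asymptotic value exist, and how does it depend on them? Must its failure rest on a numerical coincidence?*

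Fixing the support is essential. Games with symmetric information and strictly positive transitions have a uniform value, and hence an asymptotic value (Chatterjee, Lurie, Saona and Ziliotto, 2026).

Our main result answers the first part completely for one-parameter families. We construct a state-blind game $\Gamma(\theta,\omega)$ whose transitions are affine in $(\theta,\omega)\in(0,1)^2$ and have a fixed support. For *any* sequence of continuous functions $f_m:(0,1)\to[0,1]$, there is an $\omega$ such that, for all $\theta$, the values of $\Gamma(\theta,\omega)$ have the same lower and upper limits as $(f_m(\theta))$ (Theorem 4.2). It follows that the possible sets of validity of Mertens' conjecture are exactly the $F_{\sigma\delta}$ sets (Corollary 4.3). For instance, there is a game that has an asymptotic value if and only if $\theta$ is rational.

Our second result answers the last part in the negative (Theorem 5.1). In a second game, Player 1 guarantees almost 1 along one sequence of horizons, and Player 2 guarantees almost 0 along another. Neither the horizons nor the strategies depend on the transition probabilities. These may even be chosen at each stage by an adversary who sees the hidden state, subject to a fixed support and an arbitrary positive lower bound. Both games have many states, and their values oscillate very slowly. We have not tried to optimize either feature.

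The constructions use several earlier ideas.

- A hidden probability that decays geometrically, and serves as the risk of quitting, comes from Ziliotto (2016).
- Comparing integers through exponentially rare events is due to Freivalds (1981). Condon and Lipton (1989) used this to check counter machines, and Madani, Hanks and Condon (2003) applied it to partially observed decision processes.
- Finite-state verifiers with competing provers appear in Feige and Shamir (1992).
- Storing information in the digits of a real parameter is classical; see Siegelmann and Sontag (1994).

Fijalkow, Gimbert, Horn and Oualhadj (2014) proved undecidability results for probabilistic automata whose probabilities are arbitrary but fixed. When the probabilities drift, integers can be compared only up to an unknown factor. Our main technical step recovers exact computation from such comparisons. It is close in spirit to Bojańczyk, Parys and Toruńczyk (2016), but the method is different.

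Section 1 presents the model. Section 2 associates a game with any program whose comparisons are imprecise, and Section 3 shows that such programs can compute exactly. Sections 4 and 5 prove the two theorems. Section 6 draws consequences for other classes of games.

## 1. State-blind repeated games

### 1.1. The model

A *state-blind repeated game* consists of a finite state space $S$, finite action sets $I$ and $J$, a transition function $q:S\times I\times J\to\Delta(S)$ and a payoff function $g:S\to[0,1]$.

The state $s_1$ is drawn from a commonly known $p\in\Delta(S)$. At stage $m$, the players simultaneously choose $i_m\in I$ and $j_m\in J$, Player 1 receives $g_m:=g(s_m)$ from Player 2, and $s_{m+1}$ is drawn from $q(s_m,i_m,j_m)$. The players observe the actions and nothing else. This is a special case of a repeated game with symmetric information.

### 1.2. Asymptotic approach

A *game of length $n$* means either the $n$-stage game ($n\in\mathbb N^*$) or the $\lambda$-discounted game with $\lambda=1/n$ ($n\ge1$ real). Its payoff is $\mathbb E(\sum_m\pi_mg_m)$, where $\pi_m=n^{-1}\mathbf 1_{m\le n}$ or $\pi_m=\lambda(1-\lambda)^{m-1}$. In both cases,
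$$1/n=\pi_1\ge\pi_2\ge\cdots,\qquad\sum_m\pi_m=1,\qquad\sum_mm\pi_m\le n.\tag{1.1}$$
The values $v_n(p)$ and $v_\lambda(p)$ exist and are 1-Lipschitz in $p$ (Mertens, Sorin and Zamir, 2015).

**Definition 1.1.** The game has an *asymptotic value* if $(v_n)$ and $(v_\lambda)$ converge pointwise on $\Delta(S)$ to the same function, as $n\to\infty$ and $\lambda\to0$.

By the Lipschitz property, such convergence is uniform.

### 1.3. Drifting probabilities

**Definition 1.2.** Let $\eta\in(0,1/2]$. An *$\eta$-environment* assigns to each complete history $(s_1,i_1,j_1,\dots,s_m,i_m,j_m)$ a law for $s_{m+1}$. This law has the same support as $q(s_m,i_m,j_m)$ and gives probability at least $\eta$ to each point of that support.

Every transition function with the same support as $q$ is an $\eta$-environment for some $\eta$.

### 1.4. Perturbing the seven-state example

This subsection serves only as motivation, and uses the notation of Ziliotto (2016, Section 2). In state $0^{++}$, given action $C$ and signal $D$, the state stays at $0^{++}$ with probability $1/2$ and otherwise moves to $0^+$. Replace this $1/2$ by $\theta\in(0,1)$. After $a$ consecutive signals $D$, Player 1's risk of absorption is then $\theta^a$.

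The computation in Propositions 2.1 and 2.2 of that paper gives $v_\lambda(1^{++})=(1-\phi_2)/(1-\phi_1\phi_2)$, where
$$\phi_1=\max_{a\in\mathbb N}(1-\theta^a)\psi(a),\qquad\phi_2=\max_{b\in2\mathbb N}(1-2^{-b})\psi(b),\qquad\psi(a)=\frac{1-\lambda^2}{1-\lambda+2^{a+1}\lambda(1-\lambda)^{-a}}.$$
Now $1-\psi(a)$ is of order $\min(1,\lambda2^a)$. Hence $1-\phi_2$ is of order $\lambda^{1/2}$, while $1-\phi_1$ is of order $\lambda^{\ln\theta/\ln(\theta/2)}$. Thus $v_\lambda(1^{++})$ tends to 1 if $\theta<1/2$ and to 0 if $\theta>1/2$. It diverges for a single value of $\theta$.

## 2. A repeated game that executes a program

We first define programs and the associated games. We then show that the value of the game of length $n$ is governed by the output of the program after roughly $\ln n$ steps.

### 2.1. Programs with imprecise comparisons

A *program* has a finite set $R$ of *counters*. Each counter $r$ has a fixed *weight* $\alpha_r>0$ and a value $[r]\in\mathbb N^*$, initially 1. Two more variables, the *buffer* and the *output*, take values in $[0,1]$ and are initially 0.

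The program has finitely many lines, one of which is initial. Each line carries one of the following instructions, where $b\in\{0,1\}$.

- `inc` $r$ adds 1 to $[r]$, and `reset` $r$ sets $[r]$ to 1.
- `write` $b$ sets the buffer to $b$, and `mix` $b$ replaces the buffer $y$ by $(y+b)/2$.
- `publish` copies the buffer to the output.
- `test`$(r,r')$, with $r\ne r'$, receives an answer, yes or no.

A test designates one next line for each answer, and any other line designates a single next line. Thus a program never stops. The value of a variable *at step $t$* is its value just before the $t$-th instruction is executed.

Let $L\ge2$ be an integer. We treat two cases in parallel.

- In the **fixed case**, $r\gg r'$ means $\alpha_r[r]\ge\alpha_{r'}[r']+L-1$.
- In the **drifting case**, all weights equal 1, there is no `mix` instruction, and $r\gg r'$ means $[r]\ge L[r']$.

An *$L$-run* is an execution in which `test`$(r,r')$ is answered yes whenever $r\gg r'$, and no whenever $r'\gg r$. All other answers are arbitrary. In both cases,
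$$\alpha_r=\alpha_{r'}=1\ \text{ and }\ [r]\ge L[r']\quad\Longrightarrow\quad r\gg r'.\tag{2.1}$$

### 2.2. Description of the game

Let $M$ be a program and $d:=|R|+1$. A hidden *token* occupies one of the $d+1$ places in $R\cup\{z,\circ\}$. We call $z$ the *clock* and $\circ$ the *reservoir*.

The game $\Gamma(M)$ has two absorbing states $0^*$ and $1^*$, with payoffs 0 and 1. Player 1 *loses* if the state moves to $0^*$, and Player 2 *loses* if it moves to $1^*$. The nonabsorbing states are the quadruples $(\ell,h,y,x)$, where $\ell$ is a line, $h$ is the place of the token, and $y,x\in\{0,1\}$. The payoff in such a state is $x$. To *restart* means to move to the initial line, with $y=x=0$ and $h$ drawn uniformly.

Both action sets are $\{\mathsf Y,\mathsf N,\mathsf C,\mathsf Q\}$, for yes, no, continue and quit. In state $(\ell,h,y,x)$, the first applicable rule below is used.

1. If Player 1 plays $\mathsf Q$, she loses if $h=z$. Otherwise the game restarts.
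2. If Player 2 plays $\mathsf Q$, he loses if $h=z$. Otherwise the game restarts.
3. If $\ell$ carries `test`$(r,r')$, one player plays $\mathsf Y$ and the other plays $\mathsf N$, there is a *bet*. The one who played $\mathsf Y$ loses if $h=r$, and the one who played $\mathsf N$ loses if $h=r'$. Otherwise the game restarts.
4. In all other cases, the instruction is executed as follows, and the game moves to the next line.
   - Under `inc` $r$, a token at $r$ stays there with probability $2^{-\alpha_r}$ and otherwise moves to $\circ$.
   - Under `reset` $r$, a token in $\{r,\circ\}$ is redrawn uniformly in $\{r,\circ\}$.
   - Under `write` $b$, $y$ becomes $b$. Under `mix` $b$, $y$ becomes $b$ with probability $1/2$ and is otherwise unchanged. Under `publish`, $x$ becomes $y$.
   - A test is answered yes if and only if at least one player plays $\mathsf Y$.
   - Whatever the instruction, a token at $z$ moves to $\circ$ with probability $1/2$.

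All these draws are independent.

In the fixed case we use this transition function, and we let $\eta$ be the smallest of the numbers $1/(d+1)$, $2^{-\alpha_r}$ and $1-2^{-\alpha_r}$ for $r\in R$. In the drifting case we replace the transition function by an arbitrary $\eta$-environment. In both cases, given the past, each possible move of the token has probability at least $\eta$.

Informally, the value of a counter is stored in the small probability that the token is there. A player who sees that $r\gg r'$ can assert it, and an opponent who disagrees must accept a very unfavorable bet.

### 2.3. The position of the token

Fix a nonabsorbing initial state and a sequence of pairs of actions. Until absorption, these data determine the current line and the rule that applies. The stages at which one of the rules 1–3 applies therefore cut time into deterministic intervals. We call them *rounds* and number them from 0. Absorption can occur only at the end of a round.

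Each round $\rho\ge1$ follows a restart and describes the beginning of an execution of $M$. Its $t$-th stage is said to have *rank* $t$. At that stage, $[r]$ denotes the value of $r$ at step $t$ of this execution. We view the clock as a counter that is incremented at every step, so that $[r]\le[z]=t$. Set
$$\varepsilon_L:=(1-\eta)^{L-1}\eta^{-d-2}.$$

**Lemma 2.1.** *Consider a stage of a round $\rho\ge1$. Let $P(r)$ be the probability that the token is at $r$, given that the game is not absorbed. For all $r\in R\cup\{z\}$,*
$$\eta^{d+[r]}\le P(r)\le(1-\eta)^{[r]-1}.\tag{2.2}$$
*Moreover, if $\varepsilon_L\le1$ and $r\gg r'$, then $P(r)\le\varepsilon_LP(r')$.*

*Proof.* The token can enter a counter only at the restart or when that counter is reset. Suppose that it is placed at $\circ$ at the restart and that, for each counter $r$ reset so far, it is not at $r$ just after the last reset of $r$. Then it is now at $\circ$. These are at most $d$ conditions, at distinct deterministic stages, and each has conditional probability at least $\eta$. Hence $P(\circ)\ge\eta^d$ at every stage of the round.

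Just after the last reset of $r$, or after the restart if there was none, the token is therefore at $r$ with probability at least $\eta^{d+1}$. It is at $r$ now if and only if it was there then and has survived $[r]-1$ increments. This proves (2.2). In the fixed case, it also gives
$$\eta^{d+1}2^{-\alpha_r([r]-1)}\le P(r)\le2^{-\alpha_r([r]-1)}\qquad(r\in R).$$

Let $r\gg r'$. In the fixed case, $P(r)/P(r')\le\eta^{-d-1}2^{\alpha_r}2^{1-L}\le\varepsilon_L$, because $2^{\alpha_r}\le1/\eta$ and $\eta\le1/2$. In the drifting case,
$$\frac{P(r)}{P(r')}\le(1-\eta)^{L[r']-1}\eta^{-d-[r']}\le\varepsilon_L^{[r']}\le\varepsilon_L.\qquad\square$$

### 2.4. Asymptotic study of $\Gamma(M)$

For $n\ge8$, let $T:=\lfloor(\ln n)^2\rfloor$ and $W(n):=[(\ln n)^{1/2},(\ln n)^2]$. We define a pure strategy $\sigma(L,n)$, which either player may use.

- At the $T$-th stage of any round, play $\mathsf Q$.
- At an earlier stage of a round $\rho\ge1$, if the line carries `test`$(r,r')$, play $\mathsf Y$ when $r\gg r'$ and $\mathsf N$ when $r'\gg r$.
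- In all other situations, play $\mathsf C$.

Under this strategy, round 0 ends at the first $\mathsf Q$. The strategy thus requires no knowledge of the initial state.

**Proposition 2.2.** *There are numbers $\delta_n$, depending only on $n$, $d$ and $\eta$, and tending to 0 as $n\to\infty$, with the following property. Let $\mu\in[0,1]$. Suppose that in every $L$-run the output is at least $\mu$ at all steps $t\in W(n)$. Then, in a game of length $n$ and from any nonabsorbing state, $\sigma(L,n)$ guarantees Player 1 at least $\mu-\varepsilon_L-\delta_n$.*

*If instead the output is at most $\mu$ at all these steps, then Player 2 holds the payoff to at most $\mu+\varepsilon_L+\delta_n$ by playing $\sigma(L,n)$.*

*Proof.* We may assume that $\varepsilon_L\le1$. Since the game is state-blind and $\sigma(L,n)$ is pure, it suffices to consider a deterministic sequence of actions of Player 2. Every round then lasts at most $T$ stages, and every round $\rho\ge1$ describes the beginning of an $L$-run.

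Let $w_\rho$ be the probability that the game is not absorbed when round $\rho$ begins. Let $a_\rho$ and $b_\rho$ be the probabilities that it enters $0^*$ and $1^*$, respectively, at the end of that round. Note that $\sum_\rho b_\rho\le1$.

**Step 1** (Absorption in $0^*$). A round can end in three ways.

- If Player 1 quits, then $a_\rho\le(1-\eta)^{T-1}$. This also holds for $\rho=0$, because the token can enter $z$ only at a restart.
- If Player 2 alone quits, then $a_\rho=0$.
- If there is a bet, then $a_\rho\le\varepsilon_Lb_\rho$ by Lemma 2.1.

Hence $\mathbb P(s_m=0^*)\le\varepsilon_L+m(1-\eta)^{T-1}$. By (1.1),
$$\sum_m\pi_m\mathbb P(s_m=0^*)\le\varepsilon_L+n(1-\eta)^{T-1}.\tag{2.3}$$

**Step 2** (Stage payoffs). Let $t_0:=(\ln n)^{1/2}$. Call a stage *early* if it lies in round 0 or has rank less than $t_0$. Let $\rho(m)$ be the round containing stage $m$.

In a round $\rho\ge1$, given nonabsorption, the expectations of $y$ and $x$ equal the buffer and the output of the run. So if $m$ is not early,
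$$\mathbb E(g_m)\ge\mathbb P(s_m=1^*)+w_{\rho(m)}\mu\ge\mu-\mathbb P(s_m=0^*).$$
If $m$ is early, we still have
$$\mathbb E(g_m)\ge\mathbb P(s_m=1^*)\ge\mu-\mathbb P(s_m=0^*)-w_{\rho(m)}.$$
It remains to bound the sum of $\pi_mw_{\rho(m)}$ over the early stages.

**Step 3** (Early stages). Round 0 contributes at most $T/n$. Let $t_1:=(\ln n)^{3/4}\le T$. Call a round $\rho\ge1$ *short* if it lasts fewer than $t_1$ stages, and *long* otherwise.

A short round ends with a bet or with Player 2 quitting, so $b_\rho\ge w_\rho\eta^{d+t_1}$ by (2.2). The sum of $w_\rho$ over short rounds is thus at most $\eta^{-d-t_1}$. These rounds contribute at most $t_0\eta^{-d-t_1}/n$.

Let $e_m$ be the number of early stages of long rounds among the first $m$ stages. Then $e_m\le mt_0/t_1+t_0$. By summation by parts and (1.1), long rounds contribute at most
$$\sum_m(\pi_m-\pi_{m+1})e_m\le\frac{t_0}{t_1}+\frac{t_0}{n}.$$

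Together with (2.3), this proves the first assertion with
$$\delta_n:=n(1-\eta)^{T-1}+\frac{T+t_0+t_0\eta^{-d-t_1}}{n}+\frac{t_0}{t_1},$$
which tends to 0. For the second assertion, exchange the players and replace $g$ by $1-g$. The only asymmetry is the priority of rule 1 over rule 2, and it can only reduce Player 2's risk. $\square$

## 3. From imprecise comparisons to exact computations

A program must be written without knowing $L$. To compute exactly, it will represent an integer $c$ by a number close to $B^{2c}$, with $B$ so large that the accumulated errors do not matter. Since no fixed $B$ suits every $L$, the program keeps starting afresh with a larger one.

### 3.1. Algorithms

By an *algorithm* we mean a register machine. It has finitely many registers with values in $\mathbb N$. It can add 1 to a register, subtract 1 from a positive register, test exactly whether a register is zero, and halt. One register initially holds the input $N\in\mathbb N^*$, and the others hold 0.

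We also let an algorithm use `write` and `mix`, and apply `inc`, `reset` and `test` to finitely many weighted *external* counters. It begins by resetting these counters and writing 0. Its *result* is the final value of the buffer. An *$L$-execution* is one in which the external tests are answered as in an $L$-run.

An algorithm is *elementary* if, for some $H\ge1$ and all large $N$, it halts within $\exp_H(N)$ steps whatever the answers to the external tests. Register machines simulate Turing machines with an exponential slowdown, by storing the two halves of the tape as integers (Minsky, 1967). So any procedure whose running time is bounded by a fixed tower of exponentials can be written as an elementary algorithm.

### 3.2. The simulation

**Proposition 3.1.** *From an elementary algorithm $E$ and its constant $H$, one can construct a program $M$ with the following property. Fix $L\ge2$. For all large $k$, all $n\in[n_k,n_{k+1}]$ and all $t\in W(n)$, the output at step $t$ of any $L$-run of $M$ is the result of an $L$-execution of $E$ on an input $N$ such that*
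$$\kappa(N)\in\{k,k+1\},\qquad\text{and}\qquad\kappa(N)=k\ \text{ if }n=n_k.$$
*The lines of $M$ do not depend on the weights, and $M$ uses `mix` only if $E$ does. Its counters are the external counters of $E$, together with counters of weight 1.*

*Proof.* We use the same letter for a counter and its value. Each occurrence of a subprogram below has its own auxiliary counters. The word "large" and the $O(\cdot)$ notation may depend on $L$ and $E$, but not on the run. Put $\Lambda:=4L^3$.

**Step 1** (Approximate arithmetic). Let $X$ be a subprogram that does not modify the counter $a$. Define "`repeat` $a$: $X$" as follows. Reset an auxiliary counter $i$, then execute $X$, `inc` $i$ and `test`$(i,a)$ again and again until the answer is yes. By (2.1), the number $\nu\ge1$ of iterations satisfies
$$a/L<\nu+1\le La,\qquad\text{hence}\qquad a/(2L)\le\nu\le La-1.\tag{3.1}$$

Define the *multiplication* $a\leftarrow a\times b$, with an auxiliary counter $u$, as

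> `reset` $u$; `repeat` $a$: (`repeat` $b$: `inc` $u$); `reset` $a$; `repeat` $u$: `inc` $a$.

After the double loop, $ab/(4L^2)\le u\le L^2ab$. The new value of $a$ lies in $[u/L,Lu]$, and therefore in $[ab/\Lambda,\Lambda ab]$. A multiplication takes $O(ab)$ steps.

Define $b\leftarrow a^a$ as

> `reset` $b$; `repeat` $a$: $b\leftarrow b\times a$.

The final value always satisfies $b\le(\Lambda a)^{La}$. If $a\ge\Lambda$, it also satisfies $b\ge(a/\Lambda)^{a/(2L)}$. So for large $a$,
$$2L\,2^a\le\Lambda^{6La}\le b\le\exp_2(a).\tag{3.2}$$

**Step 2** (The program). The program has counters $a_0,\dots,a_{H+2}$. We write $A:=a_{H+1}$ and $B:=a_{H+2}$. For each register $c$ of $E$, it also has two counters $c^+$ and $c^-$. A step of $E$ is *simulated* as follows.

- To add 1 to $c$, execute $c^+\leftarrow c^+\times B$ twice.
- To subtract 1 from $c$, execute $c^-\leftarrow c^-\times B$ twice.
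- To decide whether $c>0$, execute `test`$(c^+,c^-)$.
- Execute instructions on the buffer and on the external counters unchanged.

The program repeats the following *epoch* forever.

1. Execute $a_{i+1}\leftarrow a_i^{a_i}$ for $i=0,\dots,H+1$.
2. For each register $c$, reset $c^+$ and $c^-$, and execute $c^-\leftarrow c^-\times B$.
3. `repeat` $a_0$: simulate adding 1 to the input register.
4. `repeat` $A$: simulate the next step of $E$, unless $E$ has halted.
5. `inc` $a_0$; `publish`.

In item 4, $E$ starts from its initial line. Its current line is remembered by using one copy of the loop for each line of $E$, with all copies sharing the same loop counter.

**Step 3** (Late epochs are exact). Epoch number $e$ begins with $a_0=e$. Let $e$ be large, and let $N\in[e/(2L),Le]$ be the number of iterations in item 3. By (3.2), $a_1\ge N$, and then
$$A\ge2L\exp_H(N),\qquad B\ge\Lambda^{6LA}.$$
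By (3.1), item 4 has between $\exp_H(N)$ and $LA$ iterations. For each register $c$, the counters $c^+$ and $c^-$ together undergo at most $1+2Le+2LA\le5LA$ multiplications.

As long as the simulation has been correct, the true value of $c$ therefore satisfies
$$\Lambda^{-5LA}B^{2c-1}\le\frac{c^+}{c^-}\le\Lambda^{5LA}B^{2c-1}.$$
This ratio is at least $\Lambda^{LA}\ge L$ if $c\ge1$, and at most $1/L$ if $c=0$. By (2.1), the next zero test is answered correctly. By induction, item 4 carries out a complete $L$-execution of $E$ on input $N$. Item 5 publishes its result.

**Step 4** (Timing). For large $e$, (3.2) gives $B\le\exp_{2H+4}(e)$. The counters $c^\pm$ stay below $(\Lambda B)^{5LA}\le B^{2\log_2B}\le2^B$. The epoch contains $O(B)$ multiplications, each taking $O(B2^B)$ steps, and $O(B)$ other instructions. So it lasts at most $\exp_2(B)\le\exp_{2H+6}(e)$ steps.

The finitely many earlier epochs may compute incorrectly. Their total duration is nevertheless $O(1)$, since the upper bounds of Step 1 on loops and products always hold.

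Consequently, if $t$ is large and step $t$ lies in epoch $e$, then $e$ is large and $e\le t\le\exp_{2H+7}(e)$. The output at step $t$ was published in epoch $e-1$, for an input $N\in[(e-1)/(2L),Le]$. Hence $|\log^*N-\log^*t|\le2H+8$.

For large $n$ and $t\in W(n)$, we have $\log_2\log_2n\le t\le n$. Therefore
$$|\log^*N-\log^*n|\le2H+10.$$
Since $\log^*n_k=k^2+k$, the assertions on $\kappa(N)$ follow for large $k$. $\square$

## 4. A repeated game with prescribed dependence on the transitions

This section uses the fixed case. The algorithm below measures $\theta$, reads tables of functions in the digits of $\log_2(1/\omega)$, and returns the entry corresponding to $\theta$.

### 4.1. Description of the game

There are three external counters $r_\theta$, $r_\omega$ and $r_1$, with respective weights
$$\alpha:=\log_2(1/\theta),\qquad\beta:=\log_2(1/\omega),\qquad1.$$

To *measure* $r\in\{r_\theta,r_\omega\}$ *at scale* $a\in\mathbb N^*$, do the following for $b=1,\dots,a^2$. Give $r$ the value $a$ and $r_1$ the value $b$, using resets and increments, and execute `test`$(r,r_1)$. Return the first $b$ for which the answer is no, or $a^2$ if there is none.

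In an $L$-execution, the answer is yes when $b\le\alpha_ra-L+1$, and no when $b\ge\alpha_ra+L-1$. So if $a^2\ge\alpha_ra+L$, the returned number satisfies
$$|b/a-\alpha_r|\le L/a.\tag{4.1}$$

On input $N$, the algorithm $E$ sets $k:=\max(1,\kappa(N))$ and $D_k:=1^3+\dots+k^3$. It then proceeds as follows.

1. Measure $r_\theta$ at scale $k$, obtaining $j\in\{1,\dots,k^2\}$.
2. Measure $r_\omega$ at scale $a:=k5^{D_k}$, obtaining $b$. Compute the first $D_k$ digits after the point of $b/a$ in base 5. Read the digit 3 as the bit 1, and any other digit as the bit 0.
3. Cut the last $k^3$ of these bits into $k^2$ words of length $k$. Let $(b_1,\dots,b_k)$ be the $j$-th word.
4. Execute `write` 0, `mix` $b_k$, …, `mix` $b_1$.

The result is $\sum_{i=1}^kb_i2^{-i}$, and the algorithm is elementary. Let $M$ be the program given by Proposition 3.1, and let $\Gamma(\theta,\omega):=\Gamma(M)$.

The parameters enter the game only as the probabilities $\theta$ and $\omega$ that the token survives `inc` $r_\theta$ and `inc` $r_\omega$. In particular, the transition function is affine in $(\theta,\omega)$, and its support is constant on $(0,1)^2$.

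### 4.2. Proof of the main theorem

Let $(f_m)_{m\ge1}$ be continuous functions from $(0,1)$ to $[0,1]$, and put $F_m(x):=f_m(2^{-x})$ for $x>0$. By uniform continuity, there are positive integers $k_1<k_2<\cdots$ such that
$$|F_m(x)-F_m(x')|\le1/m\quad\text{whenever }x,x'\in[1/m,m]\text{ and }|x-x'|\le k_m^{-1/2}.\tag{4.2}$$
Set $m(k):=m$ for $k_m\le k<k_{m+1}$, and $m(k):=1$ for $k<k_1$.

For $k\ge1$ and $1\le j\le k^2$, choose a binary word $(b_1,\dots,b_k)$ such that $\sum_ib_i2^{-i}$ is within $2^{-k}$ of $F_{m(k)}(j/k)$. Concatenate these words in the lexicographic order of $(k,j)$, obtaining a sequence $(\xi_i)_{i\ge1}$. Define
$$\beta:=\sum_{i\ge1}(1+2\xi_i)5^{-i},\qquad\omega:=2^{-\beta}.\tag{4.3}$$

**Lemma 4.1.** *Fix $\theta\in(0,1)$ and $L\ge2$. For large $k$, the result of any $L$-execution of $E$ on an input $N$ with $\kappa(N)=k$ is within $2^{-k}+1/m(k)$ of $f_{m(k)}(\theta)$.*

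*Proof.* For large $k$, (4.1) applies to both measurements. The fractional part of $5^{D_k}\beta$ lies in $[1/4,3/4]$, and
$$|5^{D_k}b/a-5^{D_k}\beta|\le L/k<1/4.$$
Hence $E$ reads $\xi_1,\dots,\xi_{D_k}$ correctly, and its result is within $2^{-k}$ of $F_{m(k)}(j/k)$.

For large $k$, we also have $|j/k-\alpha|\le L/k\le k^{-1/2}\le k_{m(k)}^{-1/2}$, and both $j/k$ and $\alpha$ lie in $[1/m(k),m(k)]$. Since $F_{m(k)}(\alpha)=f_{m(k)}(\theta)$, the lemma follows from (4.2). $\square$

**Theorem 4.2.** *For every sequence $(f_m)$ of continuous functions from $(0,1)$ to $[0,1]$, there is an $\omega\in(0,1)$ with the following property. For all $\theta\in(0,1)$ and every nonabsorbing state $s$, the values of $\Gamma(\theta,\omega)$ satisfy*
$$\liminf_{n\to\infty}v_n(s)=\liminf_{\lambda\to0}v_\lambda(s)=\liminf_{m\to\infty}f_m(\theta),$$
$$\limsup_{n\to\infty}v_n(s)=\limsup_{\lambda\to0}v_\lambda(s)=\limsup_{m\to\infty}f_m(\theta).$$
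*Moreover, $\Gamma(\theta,\omega)$ has an asymptotic value if and only if $(f_m(\theta))$ converges.*

*Proof.* Take $\omega$ from (4.3). Fix $\theta$ and $L$, and let $\mu_k:=f_{m(k)}(\theta)$. Let $v$ be the value at $s$ of a game of length $n\in[n_k,n_{k+1}]$. By Propositions 2.2 and 3.1 and Lemma 4.1, as $k\to\infty$ and uniformly in such $n$,
$$\min(\mu_k,\mu_{k+1})-\varepsilon_L-o(1)\le v\le\max(\mu_k,\mu_{k+1})+\varepsilon_L+o(1).$$
When $n=n_k$, the same results give $|v-\mu_k|\le\varepsilon_L+o(1)$.

The sequence $(\mu_k)$ is obtained from $(f_m(\theta))$ by repeating each term finitely many times. Letting $k\to\infty$ and then $L\to\infty$ proves the equalities. In particular, there is no asymptotic value when $(f_m(\theta))$ diverges.

Suppose now that $f_m(\theta)\to\mu$. The strategies $\sigma(L,n)$ do not depend on the initial state, and the payoff is linear in $p$. So for every $p\in\Delta(S)$, both $v_n(p)$ and $v_\lambda(p)$ tend to $p(1^*)+(1-p(0^*)-p(1^*))\mu$. $\square$

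### 4.3. Where the asymptotic value exists

A *continuous family* is a state-blind game whose transition function depends continuously on $\theta\in(0,1)$, the other data being fixed.

**Corollary 4.3.**

1. *A set $\Theta\subset(0,1)$ is the set of parameters at which some continuous family has an asymptotic value if and only if $\Theta$ is $F_{\sigma\delta}$.*
2. *A function $f:(0,1)\to[0,1]$ is the asymptotic value of some continuous family, at a fixed initial state, if and only if $f$ is of Baire class one.*

*In both statements, the family can be taken to be $\Gamma(\cdot,\omega)$ for a suitable $\omega$.*

*Proof.* For fixed $n$ or $\lambda$, the payoff is continuous in $\theta$ uniformly over strategies, so the values are continuous in $\theta$. The set of parameters with an asymptotic value is
$$\bigcap_{j\ge1}\bigcup_{l\ge1}\big\{\theta:\ |v_n(p)-v_\lambda(p)|\le1/j\ \text{ for all }p,\ n\ge l,\ \lambda\le1/l\big\},$$
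and the sets in braces are closed. This proves necessity in both statements. Sufficiency in the second statement is immediate from Theorem 4.2.

For sufficiency in the first, we need continuous functions with values in $[0,1]$ that converge exactly on $\Theta$. Their existence is the theorem of Hahn (1919) and Sierpiński (1921), and we recall a construction.

Write $\Theta=\bigcap_j\bigcup_lC_{j,l}$, with $C_{j,l}$ closed in $(0,1)$ and increasing in $l$. Let $d_{j,l}(\theta):=\min(1,\operatorname{dist}(\theta,C_{j,l}))$. For $i\ge1$, let $\varphi_{j,l,i}$ vanish on $C_{j,l}$, and elsewhere put
$$\varphi_{j,l,i}:=j^{-1}\max\big(0,\,1-|1/d_{j,l}-i|\big).$$
These functions are continuous. If $\theta\notin C_{j,l}$, then at most two of the numbers $\varphi_{j,l,i}(\theta)$ are nonzero, and one of them is at least $1/(2j)$.

Enumerate all the $\varphi_{j,l,i}$, alternating with the zero function. If $\theta\in\Theta$, then for each $j$ only finitely many terms are nonzero, so the sequence tends to 0. If $\theta\notin\Theta$, then for some $j$ infinitely many terms are at least $1/(2j)$, so the sequence diverges. Theorem 4.2 completes the proof. $\square$

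**Remark 4.4.** One may take for $\Theta$ the rationals, the irrationals or any interval. One may also take the normal numbers, which form a meager set of full measure, or the Liouville numbers, which form a comeager null set. The proof of necessity applies unchanged to games with public signals, so allowing such signals produces no further sets.

## 5. From fixed to drifting probabilities

Taking $\Theta=\emptyset$ gives a segment of games without an asymptotic value. Along that segment, however, many probabilities remain exactly equal to one another. The drifting case removes every such relation.

Let $E$ be the elementary algorithm, without external counters, that writes $\kappa(N)\bmod2$. Let $M$ be the program given by Proposition 3.1, and let $\Gamma^\dagger:=\Gamma(M)$.

**Theorem 5.1.** *In $\Gamma^\dagger$, there are pure strategies $\sigma_k$ with the following property. For all $\eta\in(0,1/2]$ and $\varepsilon>0$, there is a $k_0$ such that for all $k\ge k_0$, in a game of length $n_k$, from any nonabsorbing state and in any $\eta$-environment:*

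- *if $k$ is odd, Player 1 guarantees at least $1-\varepsilon$ by playing $\sigma_k$;*
- *if $k$ is even, Player 2 holds the payoff to at most $\varepsilon$ by playing $\sigma_k$.*

*In particular, for every transition function with the same support as that of $\Gamma^\dagger$ and every nonabsorbing state $s$, both $(v_n(s))$ and $(v_\lambda(s))$ have lower limit 0 and upper limit 1.*

*Proof.* We work in the drifting case. Say that $(L,k)$ is *good* if every $L$-run of $M$ has output $k\bmod2$ at all steps in $W(n_k)$. This is a property of the program alone. By Proposition 3.1, for each $L$, the pair $(L,k)$ is good for all large $k$.

Let $L_k$ be the largest $L\in\{2,\dots,k\}$ such that $(L,k)$ is good, and let $L_k:=2$ if there is none. Then $L_k\to\infty$. Put $\sigma_k:=\sigma(L_k,n_k)$, which does not depend on $\eta$.

For large $k$, apply Proposition 2.2 with $\mu=k\bmod2$. It gives both guarantees up to an error $\varepsilon_{L_k}+\delta_{n_k}$. This error is the same for all $\eta$-environments, and for each fixed $\eta$ it tends to 0. $\square$

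## 6. Extension to other classes of repeated games

### 6.1. Games with observed payoffs

The program of $\Gamma^\dagger$ has no `mix` instruction. From a known initial state, the payoffs received before absorption are thus determined by the actions. Suppose that the payoffs, or the fact of absorption, are publicly announced. A pure strategy of the opponent still produces a deterministic sequence of actions until absorption, and later actions are irrelevant. Hence Theorem 5.1 also holds for these games with symmetric information.

### 6.2. Non-zero-sum games

Take any transition function with the same support as that of $\Gamma^\dagger$. Give the players payoff functions within $\varepsilon<1/4$ of $g$ and $1-g$, respectively, and start from a nonabsorbing state. Consider a Nash equilibrium of a game of length $n_k$.

If $k$ is odd, Player 1 can deviate to $\sigma_k$, so she receives at least $1-\varepsilon-o(1)$. If $k$ is even, the same holds for Player 2. The two payoffs sum to at most $1+2\varepsilon$, so Player 1 then receives at most $3\varepsilon+o(1)$.

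Since $3\varepsilon<1-\varepsilon$, no selection of equilibrium payoffs converges. The phenomenon found by Renault and Ziliotto (2020) can therefore withstand simultaneous perturbations of the payoffs and of the positive transition probabilities.

### 6.3. Classes defined by their support

Some sufficient conditions for the existence of the asymptotic value, such as primitivity (Chatterjee et al., 2026), depend only on the support of the transitions. No decidable condition can capture exactly the supports that ensure existence.

**Proposition 6.1.** *No algorithm distinguishes the state-blind games in which every transition function with the given support yields an asymptotic value from those in which none does.*

*Proof.* Given a Turing machine, let $E$ write $\kappa(N)\bmod2$ if the machine halts within $N$ steps, and 0 otherwise. This algorithm is elementary, with a constant $H$ independent of the machine. So the game $\Gamma(M)$ can be computed from the machine.

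If the machine halts, the proof of Theorem 5.1 applies, and no transition function with this support yields an asymptotic value. If it does not halt, Propositions 2.2 and 3.1, in the drifting case, show that $v_n(p)$ and $v_\lambda(p)$ tend to $p(1^*)$ for every such transition function. Distinguishing the two situations would solve the halting problem. $\square$
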